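# EXPECTED IMPROVEMENT IS QUADRATICALLY SLOWER THAN THE KNOWLEDGE GRADIENT FOR A NOISY SQUARED EXPONENTIAL GAUSSIAN PROCESS ON A HIGH-DIMENSIONAL BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the knowledge gradient (KG) and expected improvement (EI) policies for maximizing a noisy function of $p$ continuous parameters. The function is drawn from a centered, unit-variance Gaussian process with known squared exponential covariance, on a ball of radius $R\ge1$ length scales. The noise is Gaussian with variance $\lambda$, and each criterion is maximized exactly, with no initial design. For EI with the maximum of the posterior mean as incumbent, we prove that the expected value of the decision implemented after $N$ measurements is $\min\{N^{1/2},(N/\lambda)^{1/4},p^{1/2}\}$, up to factors and additive terms polylogarithmic in $N$, $R$ and $1/\lambda$. KG attains a constant multiple of $\min\{(N/(1+\lambda))^{1/2},p^{1/2}\}$. Hence, for fixed $\lambda$ and $R$ at most polynomial in $p$, EI needs at least $p^{2-o(1)}$ measurements to match $p$ measurements of KG. When the prior mean is a single high kernel-shaped peak, we prove the same quadratic separation for sequential kriging optimization and for upper confidence bounds with polylogarithmic multipliers.

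**Key words.** Bayesian Global Optimization, Gaussian Process Regression, Knowledge Gradient, Expected Improvement, High Dimension

**AMS subject classifications.** 62L05, 60G15, 90C26

## 1. Introduction.

Consider an expensive function of many continuous parameters that can only be observed with noise. There are two classical ways to decide where to measure it. Expected improvement scores a point by how far the function at that point might exceed the incumbent. The knowledge gradient scores a point by how much a measurement there would improve the decision we finally implement.

Scott, Frazier, and Powell [13] carried the knowledge gradient over to continuous parameters. They showed that their approximation to it nearly coincides with expected improvement when there is no noise. With noise, it often outperformed sequential kriging optimization (SKO), a variant of expected improvement, in experiments with at most five parameters. They left larger dimensions for future work. This raises the question of whether the difference between the two principles ever amounts to more than a constant factor in their model.

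We show that in high dimension it changes the exponent. Take a squared exponential prior with known parameters on a ball, fix the noise level, and ignore logarithms. After $N\le p$ measurements, the exact knowledge gradient reaches a value of order $N^{1/2}$, while expected improvement with the posterior mean incumbent reaches $N^{1/4}$.

The following heuristic explains the exponents. Suppose the posterior mean has a peak of height $H$. A step of length $\delta$ in an unexplored direction lowers the mean by about $H\delta^2/2$ and raises the standard deviation to about $\delta$. Expected improvement balances the two and takes $\delta\approx1/H$. A measurement there has signal-to-noise ratio $1/(\lambda H^2)$, so about $1+\lambda H^2$ measurements are needed to learn one directional derivative. The knowledge gradient is willing to measure at $\delta\approx1$, where the function is known to be poor, and needs only about $1+\lambda$. Reaching height $H$ takes about $H^2$ derivatives.

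This is not a proof. The posterior may have many peaks and ridges, and we cannot locate the global maximizer of the criterion. We replace the heuristic by inequalities that hold along every trajectory in expectation.

Our contributions are the following.

1. For any unit-variance Gaussian process prior, we prove that EI realizes the improvement it predicts once per unit of information collected, up to logarithms (Theorem 5.3).
2. For the squared exponential prior on a ball, we bound the progress of *every* policy by the ratios of slope to height of the posterior mean at the points it measures (Theorem 5.6).
3. For this prior, we determine the value of EI up to logarithms for all budgets, noise levels and dimensions $p\ge2$ (Theorem 5.9).
4. We extend the separation to SKO and upper confidence bounds started from a high prior peak (Theorem 6.1).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives a short benchmark bound for the knowledge gradient. Section 5 contains the analysis of expected improvement. Section 6 treats the other policies, and Section 7 states what remains open.

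## 2. Literature Review.

Expected improvement was popularized by the efficient global optimization algorithm [8], and SKO [7] adapts it to noise. The knowledge gradient for correlated beliefs is due to [6] and its continuous version to [13]; see [5] for a survey. For Gaussian process sample paths, [2] proves consistency of the exact knowledge gradient and of noise-free expected improvement. Rates are known for noise-free EI in fixed dimension [4], and for EI and KG on finite sets of alternatives [11], [12].

Regret bounds for upper confidence bounds [15] and for forms of EI [17], [18] are expressed through the maximal information gain. For our covariance this gain is $O((\log N)^{p+1})$ when $p$ is fixed. It is proportional to $N$ when $N\le p$, so these bounds do not address our regime.

In high dimension, [19] observes that local Bayesian optimization finds high values of sample paths. It also proves convergence to stationary points for a method based on finite-difference designs, and our Lemma 4.1 uses a probe of the same kind. The paper [3] analyzes gradient methods on isotropic Gaussian functions in coordinates that grow with the trajectory, a device we also use. The paper [20] bounds the fraction of the maximum that variants of EI find in large finite domains. We know of no published result that determines the high-dimensional exponent of noisy EI in this model or separates it from KG.

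The idea that noise rewards sampling far from the incumbent is not ours. It underlies the gap between optimization error and regret for quadratic functions in [14], and the lower bound for evolution strategies in [1]. Among our tools, Lemma 5.1 is a discrete form of the occupation time estimate given by Tanaka's formula. The log-determinant in Lemma 5.5 is a conditional form of the information gain in [15]. The dyadic decompositions are those of the Rademacher–Menshov inequality.

## 3. The Model.

We wish to maximize $\mu$ over $\mathcal X$. At time $n=0,\dots,N-1$ a policy chooses $x_n\in\mathcal X$ and observes $\mu(x_n)$ plus independent $\mathcal N(0,\lambda)$ noise. Let $\mathcal F_n$ be generated by the first $n$ observations. Then $x_n$ is $\mathcal F_n$-measurable, and we write $\mathbb E_n$ for $\mathbb E[\,\cdot\mid\mathcal F_n]$.

Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation. Put $H_n=\max_{\mathcal X}\mu_n$, and let $\hat x_n$ attain this maximum. As in [13], we implement $\hat x_N$. The *value* of a policy is
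$$V_N=\mathbb E\,\mu(\hat x_N)=\mathbb E H_N ,$$
and its expected opportunity cost is $\mathbb E\max_{\mathcal X}\mu-V_N$. The process $H_n$ is a submartingale.

ASSUMPTION 3.0.1. *$\mathcal X=\{x\in\mathbb R^p:|x|\le R\}$, with $p\ge2$ and $R\ge1$.*

ASSUMPTION 3.0.2. *$\mu$ is a Gaussian process with covariance $k(x,u)=e^{-|x-u|^2/2}$. Its mean is $\mu_0=0$ unless stated otherwise. The prior and $\lambda>0$ are known.*

ASSUMPTION 3.0.3. *Sampling criteria are maximized exactly from time $0$ on, with ties broken by any measurable rule.*

These assumptions are in force throughout. The letters $c,C$ denote positive absolute constants that may change from line to line, and
$$L=\log\big(eNR(1+1/\lambda)\big).$$

### 3.1. Covariance Structure.

The covariance $\beta\exp(-\sum_i\alpha_i(x_i-u_i)^2)$ of [13] reduces to $k$ after we rescale the coordinates and divide by $\sqrt\beta$. In the original units, $\mathcal X$ is an ellipsoid and $\lambda$ is the ratio of the noise variance to $\beta$.

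Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^p$, and put $k_x=k(x,\cdot)$. For a unit vector $e$, the derivative $\partial_ek_x$ with respect to $x$ has norm one and is orthogonal to $k_x$. Every $g\in\mathcal H$ satisfies
$$|g|\le\|g\|,\qquad|\nabla g|\le\|g\|,\qquad|\partial_e^2g|\le\sqrt3\,\|g\|.\tag{3.1}$$

For a linear subspace $W\subset\mathbb R^p$, let $\Pi_W$ be the orthogonal projection onto the closed span of $\{k_v:v\in W\}$. If $x=v+w$ with $v\in W$ and $w\perp W$, then $k(x,u)=e^{-|w|^2/2}k(v,u)$ for all $u\in W$. Hence
$$\Pi_Wk_x=e^{-|w|^2/2}k_v,\qquad\|(I-\Pi_W)k_x\|\le|w|.\tag{3.2}$$

### 3.2. Updating Equations.

Define the finite-rank operators
$$A_n=\lambda^{-1}\sum_{i<n}k_{x_i}\otimes k_{x_i},\qquad T_n=I-(I+A_n)^{-1},$$
so that $0\preceq T_n\preceq I$. The posterior covariance is $\langle k_x,(I-T_n)k_u\rangle$. Put
$$a_n=\frac{(I-T_n)k_{x_n}}{\sqrt{\lambda+\sigma_n^2(x_n)}},\qquad\gamma_n=\frac{\sigma_n^2(x_n)}{\lambda+\sigma_n^2(x_n)},\qquad S_n=\sum_{i<n}\gamma_i .$$
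We regard $S_n$ as the information collected by time $n$. The usual recursions are
$$\mu_{n+1}=\mu_n+Z_{n+1}a_n,\qquad T_{n+1}=T_n+a_n\otimes a_n,\qquad\sigma_{n+1}^2=\sigma_n^2-a_n^2,\tag{3.3}$$
where $Z_{n+1}$ is standard normal and independent of $\mathcal F_n$. They give
$$\|a_n\|^2\le\gamma_n\le\frac1{1+\lambda},\quad a_n(x_n)=\sigma_n(x_n)\sqrt{\gamma_n},\quad|a_n|\le\sigma_n,\quad\operatorname{tr}T_n\le S_n .\tag{3.4}$$

We have $\sigma_n(x)=\|(I+A_n)^{-1/2}k_x\|$ and $\|A_n\|\le n/\lambda$. Therefore, for $n\le N$,
$$e^{-L/2}\le\sigma_n\le1,\qquad|\nabla\sigma_n|\le1.\tag{3.5}$$
Since $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$, we also have
$$\log\det(I+A_n)=\sum_{i<n}\log\big(1+\sigma_i^2(x_i)/\lambda\big)\le LS_n.\tag{3.6}$$

We use two standard bounds. If each $b_n$ is $\mathcal F_n$-measurable and $\sum_nb_n^2\le v$ almost surely, the exponential martingale gives
$$\mathbb P\Big(\sum_nZ_{n+1}b_n\ge t\Big)\le e^{-t^2/(2v)}\qquad(t\ge0).\tag{3.7}$$
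Under any posterior, $\mu-\mu_n$ has variance at most $1$, and its increments have standard deviation at most $|x-u|$. Dudley's entropy bound [9] then gives
$$\mathbb E_n\max_{\mathcal X}(\mu-\mu_n)\le C\sqrt{pL}.\tag{3.8}$$

### 3.3. The Two Policies.

The KG policy maximizes
$$\nu_n(x)=\mathbb E_n[H_{n+1}\mid x_n=x]-H_n .$$
This is the exact knowledge gradient of [13, Section 3.3].

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi(z)=\phi(z)-z\Phi(-z)$. The expected improvement over an incumbent $b$ is
$$\mathrm{EI}_n(x;b)=\mathbb E_n(\mu(x)-b)^+=\sigma_n(x)\,\psi\Big(\frac{b-\mu_n(x)}{\sigma_n(x)}\Big).$$
The *EI policy* maximizes $\mathrm{EI}_n(x;H_n)$. We denote the maximum by $\theta_n$.

We have $\psi'(z)=-\Phi(-z)$. The standard bounds on Mills' ratio give, for $z\ge0$,
$$\frac{\phi(z)}{z^2+3}\le\psi(z)\le\phi(z),\qquad\psi(z)\le\Phi(-z)\le2\phi(z).\tag{3.9}$$
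It follows that $\psi(z+u)\le e^{-u}\psi(z)$ for $z,u\ge0$. Also, $\phi(z)/\Phi(-z)\le1+z^+$ for all real $z$.

## 4. The Knowledge Gradient in High Dimension.

While the information collected is small compared with $p$, some direction at $\hat x_n$ remains unexplored. Define the stopping time
$$\zeta=N\wedge\min\{n:S_n>(p-1)/100\}.$$

LEMMA 4.1. *Under any policy, for $n<\zeta$ and $0<t\le1$,*
$$\max_x\nu_n(x)\ge\frac{t}{13\sqrt{1+\lambda}}-2t^2\|\mu_n\|,\qquad\theta_n\ge\frac c{1+\|\mu_n\|}.\tag{4.1}$$

*Proof:* For a unit vector $e\perp\hat x_n$ and $|t|\le1$, the point $u_e(t)=(1-t^2/R^2)\hat x_n+te$ lies in $\mathcal X$. The midpoint of $u_e(t)$ and $u_e(-t)$ is within $t^2$ of $\hat x_n$. Hence (3.1) gives
$$\mu_n(u_e(t))+\mu_n(u_e(-t))\ge2H_n-4t^2\|\mu_n\|.\tag{4.2}$$

Put $d_e=k_{u_e(t)}-k_{u_e(-t)}$. As $e$ ranges over $p-1$ orthonormal vectors perpendicular to $\hat x_n$, the $d_e$ are orthogonal and have norm at most $2t$. Since $\operatorname{tr}T_n\le(p-1)/100$, one of them satisfies $\langle d_e,T_nd_e\rangle\le t^2/25$. For this $e$, let $x=u_e(1)$. Then
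$$\langle k_x,d_e\rangle\ge e^{-1/2}\cdot2e^{-(1+t^2)/2}\sinh t\ge\frac{2t}5,\qquad|\langle k_x,T_nd_e\rangle|\le\frac t5 .$$
Consequently
$$\operatorname{Cov}\big(\mu(x),\ \mu(u_e(t))-\mu(u_e(-t))\mid\mathcal F_n\big)\ge t/5.\tag{4.3}$$

Suppose we measure $x$. Then $H_{n+1}$ is at least the larger of $\mu_{n+1}(u_e(\pm t))$, which is their average plus half their absolute difference. By (4.2) and (4.3), the expectation of this quantity is at least
$$H_n-2t^2\|\mu_n\|+\frac{t}{5\sqrt{2\pi(1+\lambda)}}.$$
This proves the first bound.

For the second, take $t=1/(40(1+\|\mu_n\|))$. Neither of the two means in (4.2) exceeds $H_n$, so both are at least $H_n-t/10$. By (4.3), one of the two points has $\sigma_n\ge t/10$. Thus $\theta_n\ge\psi(1)t/10$. □

PROPOSITION 4.2. *Let $r^*=\min\{\sqrt{N/(1+\lambda)},\sqrt p\}$. Then $V_N^{\rm KG}\ge cr^*$, and every policy has $V_N\le C\sqrt L\,r^*$.*

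*Proof:* By (3.3) and (3.4), $\mathbb E\|\mu_n-\mu_0\|\le\sqrt{n/(1+\lambda)}$. Together with (3.8), this gives the upper bound.

Suppose that $N-1\le(1+\lambda)(p-1)/100$, so that $\zeta=N$. For later use, allow any prior mean with $\|\mu_0\|\le\sqrt{N/(1+\lambda)}$. Then $\mathbb E\|\mu_n\|\le2\sqrt{N/(1+\lambda)}$. Take $t=1/(104\sqrt N)$ in (4.1), take expectations, and sum over $n$. This gives
$$V_N^{\rm KG}\ge H_0+c\sqrt{N/(1+\lambda)}.\tag{4.4}$$
Larger budgets are covered because $V_N^{\rm KG}$ is nondecreasing in $N$. □

The approximation KGCP of [13] restricts the inner maximum to $x_0,\dots,x_n$, and the proof above does not apply to it. The proof needs only two more points, however. It applies to the policy that maximizes
$$\mathbb E_n\max\{\mu_{n+1}(v):v\in\{x_0,\dots,x_n,u,u'\}\}$$
jointly over $x_n,u,u'\in\mathcal X$. This criterion can be computed by the finite formula of [13]. Optimizing over such free points was proposed in [16].

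## 5. The Convergence Rate of Expected Improvement.

We first show that EI converts the information it collects into height. We then show that a policy which measures near high peaks collects useful information slowly. The first fact gives the lower bound on the value of EI. The upper bound needs both.

### 5.1. Predicted and Realized Improvement.

In this subsection $\tau\le N$ is a stopping time, all sums run over $n<\tau$, and
$$\bar h=\mathbb EH_\tau-H_0\ge0.$$
Put $q(d,y)=d^2/(y+|d|)$. The first lemma says that a bounded positive process can keep fluctuating only if it keeps being pushed down.

LEMMA 5.1. *Let $Y_n\in[e^{-2L},1]$ be adapted. Suppose that*
$$Y_{n+1}\ge Y_n+\xi_{n+1}-B_{n+1},$$
*where $\xi_{n+1}$ and $B_{n+1}$ are integrable, $\mathbb E_n\xi_{n+1}=0$ and $B_{n+1}\ge0$. Then*
$$\mathbb E\sum q(\xi_{n+1},Y_n)\le CL\Big(1+\mathbb E\sum B_{n+1}\Big).$$

*Proof:* See Appendix 8.1.

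Write $\hat a_n=a_n(\hat x_n)$ and $\hat\sigma_n=\sigma_n(\hat x_n)$. The remainder
$$\Delta_{n+1}=H_{n+1}-H_n-Z_{n+1}\hat a_n$$
is nonnegative, and $\mathbb E\sum\Delta_{n+1}=\bar h$. The next lemma limits how much any policy can learn about the value of its current best decision.

LEMMA 5.2. *Under any policy, $\mathbb E\sum\hat a_n^2/\hat\sigma_n\le CL(1+\bar h)$.*

*Proof:* Let $U_n=\max_{\mathcal X}(\mu_n-\sigma_n)$, attained at $u_n$. By (3.3),
$$\Delta'_{n+1}:=U_{n+1}-U_n-Z_{n+1}a_n(u_n)\ \ge\ \sigma_n(u_n)-\sigma_{n+1}(u_n)\ \ge\ \frac{a_n(u_n)^2}{2\sigma_n(u_n)}.\tag{5.1}$$
Moreover, $\mathbb E\sum\Delta'_{n+1}=\mathbb EU_\tau-U_0\le1+\bar h$.

The process $Y_n=H_n-U_n$ satisfies $\sigma_n(u_n)\le Y_n\le\hat\sigma_n$. With $b_n=\hat a_n-a_n(u_n)$, it also satisfies
$$Y_{n+1}\ge Y_n+Z_{n+1}b_n-\Delta'_{n+1}.$$
Since $|b_n|\le2\hat\sigma_n$,
$$q(Z_{n+1}b_n,Y_n)\ge\frac{b_n^2}{\hat\sigma_n}\cdot\frac{Z_{n+1}^2}{1+2|Z_{n+1}|}.$$
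Lemma 5.1 therefore gives $\mathbb E\sum b_n^2/\hat\sigma_n\le CL(1+\bar h)$. Finally,
$$\frac{\hat a_n^2}{\hat\sigma_n}\le\frac{2b_n^2}{\hat\sigma_n}+\frac{2a_n(u_n)^2}{\sigma_n(u_n)},$$
and (5.1) bounds the expected sum of the last term by $4(1+\bar h)$. □

THEOREM 5.3. *Under the EI policy,*
$$\mathbb E\sum_{n<\tau}\theta_n\gamma_n\le CL^5(1+\bar h).$$

*Proof:* Fix $n$. Abbreviate $\sigma=\sigma_n(x_n)$ and $Z=Z_{n+1}$, and drop the index from $\theta_n,\gamma_n,\hat a_n,\hat\sigma_n$. Let $z=(H_n-\mu_n(x_n))/\sigma\ge0$, so that $\theta=\sigma\psi(z)$.

Comparing $x_n$ with $\hat x_n$ gives $\phi(0)\hat\sigma\le\theta\le\sigma\phi(z)$. By (3.5) and (3.9), it follows that
$$\hat\sigma\le\sigma,\qquad z^2\le L,\qquad\sigma\phi(z)\le4L\theta,\qquad e^{-2L}\le\theta\le1.\tag{5.2}$$

We apply Lemma 5.1 to $Y_n=\theta_n$. Let $F=\mu(x_n)-H_n$ and $Q=\mathbb P(F>0\mid\mathcal F_{n+1})$. The point $x_n$ is still available at time $n+1$, so
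$$\theta_{n+1}\ge\mathbb E_{n+1}\big[(F-Z\hat a-\Delta_{n+1})\mathbf 1_{\{F>0\}}\big]\ge\mathbb E_{n+1}F^+-\hat aZQ-\Delta_{n+1}.$$
Given $\mathcal F_n$, the pair $(Z,F)$ is Gaussian with correlation $\sqrt\gamma$. Hence $\mathbb E_n[ZQ]=\sqrt\gamma\,\phi(z)$. The hypothesis of Lemma 5.1 thus holds with
$$\xi_{n+1}=\mathbb E_{n+1}F^+-\theta-\hat a\big(ZQ-\sqrt\gamma\,\phi(z)\big),\qquad B_{n+1}=\Delta_{n+1}+|\hat a|\sqrt\gamma\,\phi(z).$$

Let $\delta=\delta_0/L^2$, where the absolute constant $\delta_0\le1/80$ is chosen below. Call step $n$ *regular* if $|\hat a|\le\delta\sigma\sqrt\gamma$. This event belongs to $\mathcal F_n$.

At a step that is not regular,
$$\theta\gamma\le\sigma\gamma\le\delta^{-2}\hat a^2/\hat\sigma,\qquad|\hat a|\sqrt\gamma\,\phi(z)\le\delta^{-1}\hat a^2/\hat\sigma.\tag{5.3}$$

At a regular step, (5.2) gives $|\hat a|\sqrt\gamma\,\phi(z)\le4\delta L\theta\gamma$. Consider the event $-2\le Z\le-1$. On it, the law of $F$ given $\mathcal F_{n+1}$ has mean at most $-\sigma(z+\sqrt\gamma)$ and standard deviation at most $\sigma$. Therefore
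$$\mathbb E_{n+1}F^+\le\sigma\psi(z+\sqrt\gamma)\le\theta\big(1-\tfrac12\sqrt\gamma\big),\qquad Q\le\Phi(-z)\le2\phi(z).$$
On the same event,
$$\big|\hat a\big(ZQ-\sqrt\gamma\,\phi(z)\big)\big|\le5\delta\sqrt\gamma\,\sigma\phi(z)\le20\delta L\theta\sqrt\gamma\le\tfrac14\theta\sqrt\gamma .$$
So $\xi_{n+1}\le-\theta\sqrt\gamma/4$ there, and $q(\xi_{n+1},\theta)\ge\theta\gamma/20$. It follows that $\mathbb E_nq(\xi_{n+1},\theta)\ge c\theta\gamma$ at every regular step.

Let $\Theta\le N$ be the expected sum of $\theta_n\gamma_n$ over the regular steps. Lemma 5.1, Lemma 5.2 and (5.3) yield
$$\Theta\le CL\big(1+\bar h+4\delta L\Theta+\delta^{-1}L(1+\bar h)\big).$$
Choose $\delta_0$ so that the coefficient of $\Theta$ on the right is at most $1/2$. Then $\Theta\le CL^4(1+\bar h)$. By (5.3) and Lemma 5.2, the other steps contribute at most $CL^5(1+\bar h)$. □

This proof used only the updating equations and the bounds $e^{-L/2}\le\sigma_n\le1$. Theorem 5.3 therefore holds for every unit-variance Gaussian process with continuous paths on a compact set, with $R=1$ in the definition of $L$.

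COROLLARY 5.4. *Under the EI policy, every stopping time $\tau\le\zeta$ satisfies*
$$\mathbb E\sqrt{S_\tau}+\mathbb E\max_{n\le\tau}\|\mu_n\|\le CL^5(1+\mathbb EH_\tau).$$

*Proof:* Let $M=1+\max_{n\le\tau}\|\mu_n\|$ and $B=\mathbb E\sqrt{S_\tau}$. Lenglart's inequality gives $\mathbb EM\le1+3B$ (Appendix 8.2). By Lemma 4.1, $\sum\theta_n\gamma_n\ge cS_\tau/M$. The Cauchy–Schwarz inequality and Theorem 5.3 now give
$$B^2\le\mathbb E[S_\tau/M]\;\mathbb EM\le CL^5(1+\mathbb EH_\tau)(1+3B).$$
This implies the claim. □

### 5.2. A Bound on the Progress of Any Policy.

We will restart the process at a stopping time, so here we allow a general initial state. It consists of a mean $\mu_0\in\mathcal H$ and a positive semidefinite finite-rank operator $A_0$, which is added to every $A_n$. The recursions (3.3) are unchanged. In particular, $\sum_na_n\otimes a_n\preceq I$.

Define the steepest feasible slope at the sampled point by
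$$s_n=\sup_{u\in\mathcal X\setminus\{x_n\}}\frac{\big(\nabla\mu_n(x_n)\cdot(u-x_n)\big)^+}{|u-x_n|}.$$
With the convention $1/0=\infty$, put
$$\rho_n=\min\Big\{\sigma_n(x_n),\ \frac{2(1+s_n)}{\mu_n(x_n)^+}\Big\}.$$
For an orthogonal projection $P$ on $\mathcal H$, let $\Lambda(A,P)=\log\det(I+PAP)$.

LEMMA 5.5. *Let $P'\preceq P$ be orthogonal projections. Then*
$$\Lambda(A_{n+1},P)-\Lambda(A_n,P)\le\lambda^{-1}\min\{\sigma_n^2(x_n),\|Pk_{x_n}\|^2\},\tag{5.4}$$
$$\Lambda(A_n,P)-\Lambda(A_n,P')\ge\operatorname{tr}\big((P-P')T_n\big).\tag{5.5}$$

*Proof:* See Appendix 8.3.

THEOREM 5.6. *For every policy, initial state and stopping time $\tau\le N$,*
$$\mathbb E\max_{\mathcal X}|\mu_\tau-\mu_0|\le CL^{5/2}\Bigg(1+\|\mu_0-\mu_0(0)k_0\|+\Big(\log\det(I+A_0)+\frac1\lambda\,\mathbb E\sum_{n<\tau}\rho_n^2\Big)^{1/2}\Bigg).$$

*Proof:* Freeze the state at time $\tau$ by setting $a_n=0$, $\rho_n=0$ and $A_{n+1}=A_n$ for $n\ge\tau$.

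We build increasing subspaces $W_n\subset\mathbb R^p$, starting from $W_{-1}=\{0\}$. Call $n<\tau$ an *opening* if
$$\rho_n<\sigma_n(x_n)\quad\text{and}\quad\operatorname{dist}(x_n,W_{n-1})>\rho_n .$$
Put $W_n=W_{n-1}+\mathbb Rx_n$ at an opening, and $W_n=W_{n-1}$ otherwise. Then $W_n$ is $\mathcal F_n$-measurable. Let $P_n=I-\Pi_{W_n}$ for $n<N$, let $P_N=0$, and let $D$ be the number of openings. By construction and (3.2),
$$\min\{\sigma_n(x_n),\|P_nk_{x_n}\|\}\le\rho_n\qquad(n<\tau).\tag{5.6}$$

Define the $\mathcal H$-valued martingale $M_j=\sum_{n<j}Z_{n+1}P_na_n$. Then
$$\mu_\tau(x)-\mu_0(x)=M_N(x)+\sum_{n<N}Z_{n+1}\langle a_n,\Pi_{W_n}k_x\rangle.\tag{5.7}$$
We bound in turn $M_N$, the dimension $D$, and the last sum.

*Step 1: information outside the subspaces.* Let $G=\sum_{n<N}\|P_na_n\|^2$. Write $P_n=\sum_{j>n}(P_{j-1}-P_j)$, and recall that $\sum_{n<j}a_n\otimes a_n\preceq T_j$. Together with (5.5), this gives
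$$G\le\sum_{j=1}^N\operatorname{tr}\big((P_{j-1}-P_j)T_j\big)\le\sum_{j=1}^N\big[\Lambda(A_j,P_{j-1})-\Lambda(A_j,P_j)\big].$$
By (5.4) and (5.6),
$$\Lambda(A_j,P_{j-1})\le\Lambda(A_{j-1},P_{j-1})+\rho_{j-1}^2/\lambda .$$
The sum now telescopes. Since $\Lambda(A_0,P_0)\le\Lambda(A_0,I)$ by (5.5), we obtain
$$G\le\log\det(I+A_0)+\lambda^{-1}\sum_{n<\tau}\rho_n^2.\tag{5.8}$$
Also, $\mathbb E\|M_N\|^2=\mathbb EG$.

*Step 2: the number of openings.* Let $j$ be an opening. Write $x_j=v+we$, where $v\in W_{j-1}$, the unit vector $e$ is perpendicular to $W_{j-1}$, and $w>\rho_j$. Define
$$g_j=\frac{\partial_ek_{x_j}+wk_{x_j}}{\sqrt{1+w^2}} .$$
This is a unit vector in the range of $\Pi_{W_j}$. It vanishes on $W_{j-1}$, because $\partial_ek(x_j,u)=-wk(x_j,u)$ for $u\in W_{j-1}$. Hence $g_j$ lies in the range of $P_{j-1}-P_j$, and the $g_j$ are orthonormal.

Since $\mathcal X$ is a ball centered at the origin, $v\in\mathcal X$. Therefore $\partial_e\mu_j(x_j)\ge-s_j$. At an opening we have $\rho_j<1$ and $\mu_j(x_j)=2(1+s_j)/\rho_j$. It follows that
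$$\langle\mu_j,g_j\rangle\ge\frac{2(1+s_j)w/\rho_j-s_j}{\sqrt{1+w^2}}\ge\frac{w/\rho_j}{\sqrt{1+w^2}}\ge\frac1{\sqrt2}.\tag{5.9}$$

For $n<j$ we have $P_ng_j=g_j$, so
$$\langle\mu_j,g_j\rangle=\langle P_{-1}\mu_0,g_j\rangle+\langle M_j,g_j\rangle,\qquad P_{-1}\mu_0=\mu_0-\mu_0(0)k_0 .$$

Let $\ell=1+\lfloor\log_2N\rfloor\le2L$, and let $\mathcal D$ be the family of dyadic intervals contained in $\{0,\dots,N-1\}$. Every initial segment is a disjoint union of at most $\ell$ members of $\mathcal D$. Every index lies in at most $\ell$ members. For $J\in\mathcal D$, put $M_J=\sum_{n\in J}Z_{n+1}P_na_n$. The Cauchy–Schwarz and Bessel inequalities give, on every sample path,
$$\sum_j\langle M_j,g_j\rangle^2\le\ell\sum_{J\in\mathcal D}\sum_j\langle M_J,g_j\rangle^2\le\ell\sum_{J\in\mathcal D}\|M_J\|^2 ,$$
where $j$ runs over the openings. The right side has expectation at most $\ell^2\mathbb EG$. Squaring (5.9) and summing over the openings, we conclude that
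$$\mathbb ED\le4\|\mu_0-\mu_0(0)k_0\|^2+4\ell^2\,\mathbb EG.\tag{5.10}$$

*Step 3: progress inside the subspaces.* Let $e_1,e_2,\dots$ be the unit vectors added at the successive openings, and let $d_n=\dim W_n$. For a deterministic vector $y=(y_0,\dots,y_d)$, extended by zeros, define
$$\chi_n(y)=\exp\Big(-\tfrac12y_0^2-\tfrac12\sum_{i>d_n}y_i^2\Big)\,k_{v_n(y)},\qquad v_n(y)=\sum_{i=1}^{d_n}y_ie_i,$$
$$X(y)=\sum_{n<N}Z_{n+1}\langle a_n,\chi_n(y)\rangle .$$
The vector $\chi_n(y)$ is $\mathcal F_n$-measurable and has norm at most one.

By (3.2), $\Pi_{W_n}\chi_{n'}=\chi_n$ for $n'\ge n$. Hence the increments $\chi_n-\chi_{n-1}$, with $\chi_{-1}=0$, are orthogonal. Let $\chi_J$ be their sum over $n\in J$. Since $\sum_na_n\otimes a_n\preceq I$,
$$\sum_n\langle a_n,\chi_n\rangle^2\le\ell\sum_{J\in\mathcal D}\sum_n\langle a_n,\chi_J\rangle^2\le\ell\sum_{J\in\mathcal D}\|\chi_J\|^2\le\ell^2 .$$
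By (3.7), $\mathbb P(|X(y)|\ge t)\le2e^{-t^2/(2\ell^2)}$.

For each $d\le N$, fix a $1/N$-net of the ball of radius $R$ in $\mathbb R^{d+1}$ with at most $(3RN)^{d+1}$ points. Let $\Gamma$ be the maximum of $|X(y)|/\sqrt{d+1}$ over all $d$ and all points of these nets. A union bound gives, for $t\ge0$,
$$\mathbb P\big(\Gamma^2\ge2\ell^2(\log(6RN)+t)\big)\le2e^{-t}.$$
Thus $\mathbb E\Gamma^2\le CL^3$.

Given $x\in\mathcal X$, take $d=D$, $y_0=\operatorname{dist}(x,W_{N-1})$ and $y_i=x\cdot e_i$. Then $|y|\le R$, and $\chi_n(y)=\Pi_{W_n}k_x$ for all $n$ by (3.2). So the last sum in (5.7) equals $X(y)$. The map $y\mapsto\chi_n(y)$ is $2$-Lipschitz. Replacing $y$ by a nearest net point therefore changes $X(y)$ by at most $(2/N)\sum_n|Z_{n+1}|$. Consequently
$$\mathbb E\max_{\mathcal X}|\mu_\tau-\mu_0|\le\sqrt{\mathbb EG}+\sqrt{\mathbb E\Gamma^2\;(1+\mathbb ED)}+2 .$$
Substituting (5.8) and (5.10) completes the proof. □

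For $K\ge1$, call a policy *$K$-local* if at every step
$$s_n\le K\quad\text{and}\quad\mu_n(x_n)\ge H_n-K .$$
Such a policy may jump anywhere in $\mathcal X$. It is only required to measure where the posterior mean is nearly maximal and not too steep.

LEMMA 5.7. *Suppose (3.5) holds. A policy that maximizes $\mathrm{EI}_n(\cdot\,;b_n)$, with any incumbent $b_n\le H_n$, is $2\sqrt L$-local. An upper confidence bound policy that maximizes $\mu_n+\kappa_n\sigma_n$, with $0\le\kappa_n\le K$, is $K$-local.*

*Proof:* Let $z=(b_n-\mu_n(x_n))/\sigma_n(x_n)$. If $z\ge0$, comparison with $\hat x_n$ gives $\phi(z)\ge\phi(0)e^{-L/2}$. So $z\le\sqrt L$ in all cases.

The gradient of the criterion at $x_n$ is $\Phi(-z)\nabla\mu_n+\phi(z)\nabla\sigma_n$. Its component in every feasible direction is nonpositive. Since $|\nabla\sigma_n|\le1$, we get
$$s_n\le\phi(z)/\Phi(-z)\le1+\sqrt L.$$
Next,
$$H_n-b_n\le\mathrm{EI}_n(\hat x_n;b_n)\le\mathrm{EI}_n(x_n;b_n)\le(\mu_n(x_n)-b_n)^++1 .$$
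Thus $\max\{\mu_n(x_n),b_n\}\ge H_n-1$. Since $\mu_n(x_n)\ge b_n-\sqrt L$, we obtain $\mu_n(x_n)\ge H_n-1-\sqrt L$.

For upper confidence bounds, the first-order condition gives $s_n\le\kappa_n$. Comparison with $\hat x_n$ gives $\mu_n(x_n)\ge H_n-\kappa_n$. □

COROLLARY 5.8. *From any initial state with $H_0\ge h>0$, a $K$-local policy satisfies, for every $n\le N$,*
$$\mathbb EH_n-H_0\le CL^{5/2}\Big(1+\|\mu_0-\mu_0(0)k_0\|+\sqrt{\log\det(I+A_0)}+\frac Kh\sqrt{\frac N\lambda}\Big).$$

*Proof:* For $y>0$ and any step $i$,
$$s_i\le K\ \text{ and }\ \mu_i(x_i)\ge y-K\quad\Longrightarrow\quad\rho_i\le8K/y.\tag{5.11}$$
This follows from the definition of $\rho_i$ if $y\ge2K$, and from $\rho_i\le1$ otherwise.

By (3.7), $\mathbb P(\mu_i(\hat x_0)<h/2)\le e^{-h^2/8}\le8/h^2$. Outside this event, (5.11) applies with $y=h/2$. Hence $\mathbb E\rho_i^2\le CK^2/h^2$, and Theorem 5.6 gives the result. □

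### 5.3. The Main Theorem.

THEOREM 5.9. *Suppose Assumptions 3.0.1–3.0.3 hold with $\mu_0=0$. For $N\ge1$, let*
$$r=\min\big\{N^{1/2},\ (N/\lambda)^{1/4},\ p^{1/2}\big\}.$$
*Then the EI policy satisfies*
$$c\,L^{-5}\,r-1\ \le\ V_N^{\rm EI}\ \le\ C\,L^9\,(1+r).$$

*Proof: Lower bound.* Let $M=1+\max_{n\le\zeta}\|\mu_n\|$. We claim that $\sqrt{S_\zeta}+M\ge cr$ on every sample path.

If $\zeta<N$, then $S_\zeta\ge p/200$. If $\zeta=N$, Lemma 4.1 gives $\sigma_n(x_n)\ge\theta_n\ge c/M$ for all $n<N$, and so
$$S_N\ge\frac{cN}{1+\lambda M^2}.$$
In that case either $S_N\ge cN$ or $\sqrt{S_N}\,M\ge c\sqrt{N/\lambda}$. The claim follows in each case.

Take expectations and use Corollary 5.4. Since $H_n$ is a submartingale,
$$r\le CL^5(1+\mathbb EH_\zeta)\le CL^5(1+V_N^{\rm EI}).$$

*Upper bound.* Proposition 4.2 gives the bounds involving $N^{1/2}$ and $p^{1/2}$. For the remaining one, put
$$h=(N/\lambda)^{1/4},\qquad\tau=\zeta\wedge\min\{n:H_n\ge h\}.$$
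One step raises $H_n$ by at most $|Z_{n+1}|$. Hence $\mathbb EH_\tau\le h+\mathbb E\max_{n\le N}|Z_n|\le h+2\sqrt L$. By Corollary 5.4,
$$\mathbb E\big[\sqrt{S_\tau}+\|\mu_\tau\|\big]\le CL^{11/2}(1+h).\tag{5.12}$$

We claim that
$$\mathbb E_\tau H_N-H_\tau\le CL^3\big(1+\|\mu_\tau\|+\sqrt{S_\tau}+h\big).\tag{5.13}$$
At least one of three cases occurs.

- If $\tau=N$, the left side is zero.
- If $S_\tau>(p-1)/100$, then (3.8) bounds the left side by $C\sqrt{pL}\le C\sqrt{LS_\tau}$.
- If $H_\tau\ge h$, apply Corollary 5.8 conditionally on $\mathcal F_\tau$, with initial state $(\mu_\tau,A_\tau)$. By Lemma 5.7 we may take $K=2\sqrt L$. The bound then follows from (3.6), from $\|\mu_\tau-\mu_\tau(0)k_0\|\le\|\mu_\tau\|$, and from $\sqrt{N/\lambda}=h^2$.

Taking expectations in (5.13) and using (5.12) gives $V_N^{\rm EI}\le CL^9(1+h)$. □

COROLLARY 5.10. *Fix $\lambda>0$ and $\varepsilon>0$, and let $p\to\infty$ with $R$ at most polynomial in $p$. Then*
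$$V_p^{\rm KG}=p^{1/2+o(1)},\qquad V_p^{\rm EI}=p^{1/4+o(1)},\qquad V_{p^2}^{\rm EI}=p^{1/2+o(1)} .$$
*Moreover, $V_N^{\rm EI}/V_p^{\rm KG}\to0$ uniformly over $N\le p^{2-\varepsilon}$.*

*Proof:* For these budgets $L=O(\log p)$. Apply Proposition 4.2 and Theorem 5.9. □

When $N\le1/\lambda$, the rates $r$ and $r^*$ agree up to a constant. This is consistent with the near coincidence of the two principles without noise that was found in [13]. The rates part once $N$ exceeds the signal-to-noise ratio $1/\lambda$, provided the dimension is large enough.

## 6. Comparison with Sequential Kriging and Confidence Bounds.

We have no analogue of Theorem 5.3 for the other policies. That theorem was needed to control the information collected before a high level is reached. We can do without it when a good decision is known from the start, which we model by the prior mean $\mu_0=hk_0$.

We use SKO as defined in [7], with risk parameter one. It selects the sampled point that maximizes $\mu_n-\sigma_n$, and takes the posterior mean $b_n$ of that point as incumbent. It then maximizes
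$$\mathrm{EI}_n(x;b_n)\,\omega(\sigma_n(x)),\qquad\omega(\sigma)=1-(1+\sigma^2/\lambda)^{-1/2}.$$
SKO needs one sampled point to begin, so we set $x_0=0$.

THEOREM 6.1. *Let $\mu_0=hk_0$ with $h>0$.*

*(a) If $h^2\le N/(1+\lambda)\le(p-1)/100$, then*
$$V_N^{\rm KG}\ge h+c\sqrt{N/(1+\lambda)}.$$

*(b) Every $K$-local policy, including those of Lemma 5.7, satisfies*
$$V_N\le h+CL^{5/2}\big(1+Kh^{-1}\sqrt{N/\lambda}\big).$$

*(c) SKO satisfies*
$$V_N^{\rm SKO}\le h+CL^5(1+1/\lambda)+CL^3h^{-1}\sqrt{N/\lambda}.$$

*Proof:* Part (a) is (4.4). Part (b) is Corollary 5.8 with $A_0=0$.

For (c), note first that $\rho_0\le2/h$. For $n\ge1$, put
$$U_n=\max_{i<n}(\mu_n-\sigma_n)(x_i),\qquad z_n=\frac{b_n-\mu_n(x_n)}{\sigma_n(x_n)} .$$
Then $b_n\ge U_n\ge\mu_n(0)-1$.

The factor $\omega$ is an increasing concave function of $\sigma^2$ that vanishes at zero. Hence $\sigma\omega'(\sigma)\le2\omega(\sigma)$, and $\omega(\sigma)\ge\sigma^2\omega(1)$ for $\sigma\le1$. If $z_n\ge0$, comparison with the incumbent point gives $\phi(z_n)\ge\phi(0)e^{-3L/2}$. So $z_n\le\sqrt{3L}$ in all cases.

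Consider the steps with $z_n\ge-2$. The first-order condition at $x_n$ gives
$$s_n\le\frac{\phi(z_n)+2\psi(z_n)}{\Phi(-z_n)}\le C\sqrt L .$$
We also have $\mu_n(x_n)\ge\mu_n(0)-C\sqrt L$. As in the proof of Corollary 5.8, it follows that
$$\mathbb E\big[\rho_n^2\mathbf 1_{\{z_n\ge-2\}}\big]\le CL/h^2 .$$

Now consider the steps with $z_n<-2$. There $(\mu_n-\sigma_n)(x_n)\ge U_n+\sigma_n(x_n)$. At every step, (3.3) gives
$$\mathbb E_nU_{n+1}\ge\max\{U_n,\ (\mu_n-\sigma_n)(x_n)\}.$$
Put $g=V_N^{\rm SKO}-h\ge0$. Since $\rho_n^2\le\sigma_n(x_n)$,
$$\mathbb E\sum_{1\le n<N}\rho_n^2\mathbf 1_{\{z_n<-2\}}\le\mathbb EU_N-\mathbb EU_1\le g+1 .$$

Theorem 5.6 now gives
$$g\le CL^{5/2}\Big(1+\sqrt{(NL/h^2+g+1)/\lambda}\Big).$$
Solving this inequality for $g$ proves (c). □

To read this result, fix $\lambda$ and let $h\to\infty$, with $p\ge Ch^2$ and $R$ at most polynomial in $h$. The knowledge gradient doubles the starting value with $O(h^2)$ measurements. SKO, EI and upper confidence bounds with polylogarithmic multipliers each need at least $h^{4-o(1)}$. In particular, the noise correction $\omega$ in SKO does not close the gap.

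## 7. Conclusion and Future Work.

For a known squared exponential prior on a ball, we determined the value of noisy expected improvement up to logarithms, for every budget, noise level and dimension $p\ge2$. At fixed noise and polynomial radius, EI comes within logarithmic factors of the expected global maximum with $p^2$ measurements, and it needs essentially that many. The knowledge gradient needs about $p$. Theorem 5.6 identifies the cause: fast progress under noise requires measurements at points where the posterior mean is steep or low.

The results have several limitations. The powers of $L$ are large and have not been optimized, so the bounds identify exponents and do not predict performance at moderate $p$. The upper bound uses both the ball and the squared exponential covariance. We have not treated boxes, Matérn priors, estimated parameters, space-filling initial designs, or the best noisy observation as incumbent. For SKO and upper confidence bounds, the separation is proved only from a high prior peak. Finally, we do not know the exponent of the unmodified KGCP approximation of [13]. Section 4 shows that a version with two additional free points attains the optimal one.

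## 8. Appendix.

### 8.1. Proof of Lemma 5.1.

Put $b=\mathbb E\sum B_{n+1}$ and $\eta_{n+1}=Y_{n+1}-Y_n-\xi_{n+1}$. Since $\eta_{n+1}\ge-B_{n+1}$, we have $|\eta_{n+1}|\le\eta_{n+1}+2B_{n+1}$. Also $\mathbb E\sum\eta_{n+1}=\mathbb E[Y_\tau-Y_0]\le1$. Hence
$$\mathbb E\sum|\eta_{n+1}|\le1+2b .$$

Let $F(y)=y\log y$. On $[e^{-2L},1]$ we have $-1\le F\le0$, $|F'|\le2L$ and $F''(y)=1/y$. Taylor's theorem gives
$$F(Y_{n+1})-F(Y_n)-F'(Y_n)(\xi_{n+1}+\eta_{n+1})\ge\frac{(Y_{n+1}-Y_n)^2}{2\max\{Y_n,Y_{n+1}\}}\ge\tfrac12\,q(Y_{n+1}-Y_n,Y_n).$$
Sum over $n<\tau$ and take expectations. The terms containing $\xi_{n+1}$ vanish, so
$$\mathbb E\sum q(Y_{n+1}-Y_n,Y_n)\le2+4L(1+2b).$$
The function $q$ is $1$-Lipschitz in its first argument. Replacing $Y_{n+1}-Y_n$ by $\xi_{n+1}$ therefore adds at most $1+2b$. □

### 8.2. The Maximal Inequality in Corollary 5.4.

We show that $\mathbb E\max_{n\le\tau}\|\mu_n\|\le3\,\mathbb E\sqrt{S_\tau}$ when $\mu_0=0$. This is a case of the inequality in [10].

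For $t>0$, let $\upsilon$ be the first $n<\tau$ at which $\|\mu_n\|\ge t$ or $S_{n+1}>t^2$. Set $\upsilon=\tau$ if there is no such $n$. This is a stopping time, because $S_{n+1}$ is $\mathcal F_n$-measurable. By (3.3) and (3.4),
$$\mathbb E\|\mu_\upsilon\|^2\le\mathbb ES_\upsilon\le\mathbb E\min\{S_\tau,t^2\}.$$
Markov's inequality then gives
$$\mathbb P\Big(\max_{n\le\tau}\|\mu_n\|\ge t\Big)\le\mathbb P(S_\tau>t^2)+t^{-2}\,\mathbb E\min\{S_\tau,t^2\}.$$
The integral of the right side over $t>0$ is $3\,\mathbb E\sqrt{S_\tau}$. □

### 8.3. Proof of Lemma 5.5.

Write $A=A_n$. For every $g\in\mathcal H$,
$$\langle Pg,(I+PAP)^{-1}Pg\rangle=\sup_{u\in\operatorname{ran}P}\big\{2\langle u,g\rangle-\langle u,(I+A)u\rangle\big\}\le\langle g,(I-T_n)g\rangle.\tag{8.1}$$
The inequality holds because the last expression is the same supremum taken over all of $\mathcal H$.

By the rank-one determinant formula, the left side of (5.4) equals
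$$\log\big(1+\lambda^{-1}\langle Pk_{x_n},(I+PAP)^{-1}Pk_{x_n}\rangle\big).$$
The inner product is at most $\|Pk_{x_n}\|^2$. By (8.1), it is also at most $\sigma_n^2(x_n)$. This proves (5.4).

For (5.5), let $Q=P-P'$. We may work in the finite-dimensional space spanned by the images of $\operatorname{ran}A$ under $P'$, $Q$ and $I-P$, which is invariant under all the operators involved. Write $[\,\cdot\,]_Q$ for compression to the range of $Q$. Jacobi's identity for complementary minors gives
$$\Lambda(A,P)-\Lambda(A,P')=-\log\det\big[(I+PAP)^{-1}\big]_Q .$$
By (8.1), $[(I+PAP)^{-1}]_Q\preceq[I-T_n]_Q$. The right side is therefore at least
$$-\log\det[I-T_n]_Q\ge\operatorname{tr}(QT_n).$$
This proves (5.5). □
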